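# The Order of the Audit: When Does a Null Model Absorb Monoculture?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jo, Garg, and Raghavan show that a rich enough null model explains away any agreement among machine learning models. We ask how rich an item response theory (IRT) null has to be. For $q$ independent families of correlated models, the natural guess is one latent dimension per family. We find that the answer depends polynomially on how many models the auditor compares at a time.

For even $t$, an audit of the first $t$ moments of weighted votes stops seeing the monoculture at dimension $\Theta(q^{t/(t+2)})$. This is $\sqrt q$ for pairs and $q^{2/3}$ for quadruples, whatever the link function, the distribution of item difficulty, or the strength of the correlation. For dyadic response probabilities, dimension $\tilde O(q^{1-1/t})$ defeats every audit based on $t$ models at a time. Explaining the joint law takes dimension $\Theta(q)$. Our lower bound extends Forster's sign-rank inequality to noisy responses and higher moments, with sharp exponents.

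## 1 Introduction

Language models tend to make the same mistakes [10, 13], and such *algorithmic monoculture* can harm the people whom the models evaluate [14]. Jo, Garg, and Raghavan [12] argue that any measurement of this phenomenon rests on two choices: a null model and a population. They arrange nulls in a *ladder* $\mathcal N_1\subseteq\mathcal N_2\subseteq\cdots$, with $K$-dimensional IRT as the main example, and study the minimal excess

$$E^P_{\min}(K)=\inf_{Q\in\mathcal N_K}D(P,Q).$$

The excess is nonincreasing in $K$. If it tends to zero in total variation, then pairwise residual covariances do too.

Why does the location of this decline matter? Suppose a leaderboard has $q$ developers, each contributing a family of related models. A linear factor model needs at least $q-1$ factors to reproduce their covariances. An evaluator might therefore trust any null with far fewer than $q$ dimensions not to absorb model provenance. We examine this belief through two questions:

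1. At which rung does the IRT ladder absorb $q$ separate monocultures?
2. Does that rung depend on the discrepancy $D$?

**Discrepancies as a third choice.** The framework of [12] leaves $D$ free. The metrics of [10, 13] compare observed and expected agreement one *pair* of models at a time. We call the number of models compared at once the *order* of an audit. We show that the order can reverse the verdict even when the null and the population are fixed.

| What the null must reproduce | Smallest sufficient rung | Result |
|---|---|---|
| Moments of votes up to order 2 | $\Theta(q^{1/2})$ | Theorem 1 |
| Moments of votes up to even order $t$ | $\Theta(q^{t/(t+2)})$ | Theorem 1 |
| All $t$-model marginals exactly (dyadic laws) | $O(q^{1-1/t}\log^2q)$ | Theorem 4 |
| The joint law, in total variation | $\Theta(q)$ | Proposition 5 |
| Moments up to order 2, using bounded logits | $\Omega(q)$ | Proposition 6 |

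**Our contributions.** Section 2 works through two examples and states the main theorem. Section 3 shows what a low rung cannot hide, and Section 4 shows what it can. Section 5 draws lessons for evaluators. One case follows from earlier work on sign-rank: for exact pairwise matching of clone families that answer by fair coin flips, the rate $\sqrt q$ follows from Forster [9] and Amano [2]. To our knowledge, the lower bound for imperfectly correlated models, the sharp exponents for $t\ge4$, and the exact construction for $t\geq 4$ are new. Appendix A credits the ideas we use.

## 2 Two Motivating Examples

### 2.1 Preliminaries

Let $Y_j\in\{0,1\}$ record whether model $j$ answers a random item correctly. The link $\sigma$ is any increasing bijection $\mathbb R\to(0,1)$, such as the probit or logit link.

**Definition 1 (IRT ladder).** For $K\ge1$, a law belongs to $\mathcal N_K$ if it arises as follows. Fix abilities $\theta_j\in\mathbb R^K$ and a distribution $H$ on $\mathbb R^K\times\mathbb R$. Draw an item $(a,d)\sim H$. Then draw the $Y_j$ independently, with success probabilities $p_j=\sigma(a^\top\theta_j+d)$.

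Every fitted IRT model is included, by taking $H$ to be the empirical distribution of its item parameters. We write $\overline{\mathcal N}_K$ for the closure, which has the same minimal excess for any continuous $D$.

**Definition 2 (Ecosystem).** Fix $b\ge2$ and a distribution $\Lambda$ over laws $\pi$ on $\{0,1\}^b$. There are $q\ge2$ families, each with one model in each of $b$ *tiers*. An item draws $\pi\sim\Lambda$, and the families then draw their answers $Y_k=(Y_{k1},\dots,Y_{kb})$ independently from $\pi$. The resulting law and its *monoculture strength* are

$$P_q:=\int\pi^{\otimes q}\,d\Lambda(\pi),\qquad \rho:=\int\operatorname{Cov}_\pi(Y_{11},Y_{12})\,d\Lambda(\pi).$$

We assume $\rho>0$.

Tiers may differ in ability, and the randomness in $\pi$ represents shared item difficulty. One example is the correlated probit model of [12, Appendix D.2] with identical blocks along the diagonal of its noise covariance.

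**Definition 3 (Audit of order $t$).** A *vote* is a sum $\langle w,Y\rangle=\sum_{k,r}w_{kr}Y_{kr}$ with weights in

$$\mathcal W:=\Big\{w\in\mathbb R^{q\times b}:\ \sum_{k,r}w_{kr}^2\le1,\quad \Big|\sum_kw_{kr}\Big|\le1\text{ for every tier }r\Big\}.$$

The discrepancy and minimal excess of order $t$ are

$$D_t(P,Q):=\max_{1\le s\le t}\ \max_{w\in\mathcal W}\big|\mathbb E_P\langle w,Y\rangle^s-\mathbb E_Q\langle w,Y\rangle^s\big|,\qquad E_t(K):=\inf_{Q\in\mathcal N_K}D_t(P_q,Q).$$

Votes include single models, weighted ensembles, and normalized contrasts within tiers. On contrasts, $D_2$ controls the spectral norm of the excess second-moment matrix, and $D_t$ controls its tensor analogue. The value of $D_t$ depends only on marginals of at most $t$ models, and it is zero exactly when all such marginals agree.

### 2.2 Example 1: A low rung passes every pairwise check

Let each family consist of clones sharing one fair coin, with $q=N^2$ and $N$ a power of two. Identify $[N]$ with $\mathbb F_2^{\log_2N}$ and label the families by pairs $(g,x)\in[N]^2$. Consider an imitation in which an item draws a uniform $h\in[N]$ and independent fair bits $\xi_1,\dots,\xi_N$. Family $(g,x)$ answers

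$$\xi_g+\langle x,h\rangle \pmod 2 .$$

Any two families give independent fair answers, so **every pairwise marginal is correct**. Each family can compute its answer from the integer $g+h$ and the bit $\xi_g$, and this pair takes fewer than $4N$ values. Lemma 3 below then places the imitation in $\overline{\mathcal N}_K$ with $K<4\sqrt q$.

### 2.3 Example 2: A fourth moment exposes it

Fix a nonzero vector $h_0$. Give the first model of family $(1,x)$ the weight $N^{-1/2}(-1)^{\langle x,h_0\rangle}$, and give all other models weight zero. Under the true law, this vote has variance $1/4$ and fourth moment at most $3/16$. Under the imitation it is $\pm\sqrt N/2$ when $h=h_0$ and zero otherwise. The variance is still $1/4$, but the fourth moment is $N/16$.

### 2.4 Discussion

The imitation achieves the right variance by concentrating it on rare items. Our main theorem shows that no low-dimensional null avoids this defect, and it finds the dimension at which the defect can be repaired. Proofs are deferred to Appendix B.

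**Theorem 1 (The absorption threshold).** *Fix $b$, an even $t\ge2$, and $\varepsilon>0$. There are constants $c,C>0$, depending only on $b,t,\varepsilon$, such that for every link, every ecosystem, and every $q$:*

*(a) if $K\le c\,q^{t/(t+2)}$, then $E_t(K)\ge\rho-\varepsilon$;*

*(b) if $K\ge C\,q^{t/(t+2)}$, then $E_t(K)\le\varepsilon$.*

For $b=t=2$, the first rung already has excess at most $\rho$, by matching each item's two success probabilities and ignoring the families. So the ladder makes essentially no progress until $K$ is of order $\sqrt q$, and then it absorbs everything.

In the range $\sqrt q\ll K\ll q^{2/3}$, a pairwise auditor finds vanishing excess. An auditor of order four, using the same null family and population, finds excess at least $\rho-o(1)$.

## 3 Limits of Absorption

A null can make two models agree only by moving their success probabilities together. To do this separately for many families, it must spread those probabilities apart on a typical item. The next result shows that a low-dimensional null can produce such a spread only by giving some contrast a large moment. It makes no assumption about the true law.

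**Theorem 2 (Every IRT null has a heavy vote).** *Let $Q\in\mathcal N_K$ be a law on $q$ models. Put $\bar p=\frac1q\sum_jp_j$ and $\beta=\mathbb E_H\,\frac1q\sum_j|p_j-\bar p|$. For every real $t\ge2$ there is a $w$ with $\|w\|_2\le1$ and $\sum_jw_j=0$ such that*

$$\mathbb E_Q|\langle w,Y\rangle|^t\ \ge\ \Big(\frac\beta4\Big)^{3t/2}\frac{q^{t/2}}{(K+1)^{t/2+1}} .$$

Intuitively, the bound behaves like Example 2. On a $1/K$ fraction of items, a bloc of $q/K$ models answers in a fixed pattern, which moves one vote by $\sqrt{q/K}$.

Forster's argument [9] rescales every model, which is harmless when only the signs of the logits matter. With a noisy link, rescaling may give great weight to logits near zero, where answers carry no signal. We instead shrink a small fraction of the models and enlarge none. Monotonicity of the link then supplies the correlation that the argument needs.

**Connection to Theorem 1.** A null that absorbs any fixed part of $\rho$ has $\beta$ bounded below. Votes have bounded moments under $P_q$. Together these facts force $K^{t/2+1}\gtrsim q^{t/2}$, which is part (a).

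## 4 Reach of Absorption

### 4.1 A null can act as a lookup table

Both of our constructions use the following device. We refer to the $K$ latent coordinates as *cells*.

**Lemma 3 (Monotone lookup).** *Give each model $j$ a group $g(j)\in[G]$ and a table $z_j:[K]\to\{0,1\}$. Let $c:[G]\to[K]$ be any random nondecreasing map. Then the law of $\big(z_j(c(g(j)))\big)_j$ belongs to $\overline{\mathcal N}_K$.*

Storing one answer vector per cell would yield only $K$ vectors. The lemma lets different groups read different cells on the same item, so each group can receive its own randomness.

For Theorem 1(b), we split the families into about $K$ groups of size $B\approx q/K$ and store about $K$ samples per group. Since $O(B^{t/2})$ samples reproduce moments of order $t$ in dimension $B$, any few groups look correct once $K\gg B^{t/2}$. The private randomness of the groups keeps these local errors from accumulating. Solving $K=(q/K)^{t/2}$ gives the exponent $t/(t+2)$.

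### 4.2 Audits of fixed order can be passed exactly

Could a more demanding audit of order $t$ restore the rule of one dimension per family? It cannot. Let $\Delta_J$ denote the laws on $\{0,1\}^b$ whose probabilities are multiples of $1/J$.

**Theorem 4 (Exact imitation).** *Suppose $\Lambda$ is supported on $M$ laws in $\Delta_J$, where $J$ is a prime power. If $t\ge2$ is an integer and*

$$K\ \ge\ 3tMJ^3\,q^{1-1/t}\log_2^2(4q),$$

*then some $Q\in\overline{\mathcal N}_K$ has the same marginal as $P_q$ on every set of at most $t$ families.*

Such ecosystems are dense among all ecosystems. The proof arranges the groups as leaves of a tree and adds private randomness at every scale.

These imitations remain far from the truth. Rung $bq$ approximates every law, by giving each model its own coordinate, and a linear number of dimensions is necessary.

**Proposition 5 (The joint law is not absorbed).** *If $K=o(q)$, then*

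$$\liminf_{q\to\infty}\ \inf_{Q\in\mathcal N_K}\mathrm{TV}(P_q,Q)\ \ge\ \Lambda\{\pi:\operatorname{Cov}_\pi(Y_{11},Y_{12})\ne0\}\ >\ 0.$$

**Connection to the examples.** Theorem 4 extends Example 1 from pairs to every fixed order. When families are correlated on every item, the imitation has all $t$-model marginals correct while its total variation distance from the truth tends to one.

## 5 What should an evaluator report?

Our constructions use very large logits. Some growth is unavoidable, which gives evaluators a safeguard.

**Proposition 6 (Bounded logits).** *Let $\sigma$ be 1-Lipschitz, and let $Q\in\mathcal N_K$ satisfy $|a^\top\theta_j+d|\le R$ almost surely for all $j$. If $D_2(P_q,Q)\le\rho-\varepsilon$ with $\varepsilon>0$, then $K+1\ge\varepsilon^2q/(8R^2)$.*

> **Guidelines**
>
> 1. **State the order of the audit** along with the null and the population. A good pairwise fit does not imply a good fit at order four (Theorem 1).
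> 2. **Report the range of the fitted logits.** The rule that a $K$-dimensional null absorbs only $O(K)$ families holds for bounded logits (Proposition 6). Without a bound, it can absorb order $K^2$ families.
> 3. **Compare fourth moments of contrasts** under the data and the fitted null. A null that hides many more than $K^{3/2}$ families predicts a heavy-tailed contrast that the true law lacks (Theorem 2).

### 5.1 Conclusion

The rung at which monoculture disappears depends on how the analyst looks for it. For $q$ families it is $q^{1/2},q^{2/3},q^{3/4},\dots$ at orders $2,4,6,\dots$, and it is linear for the joint law.

**Limitations & Future Work.** For *exact* matching at even $t\ge4$, we only locate the exponent between $t/(t+2)$ and $1-1/t$. We do not determine the threshold at odd orders. Our results concern population laws with statistically identical families, and the constants are not tuned to present leaderboards. Finally, we analyze the minimal excess of [12]. Their residual matrix $\widehat\Sigma$ uses item parameters fitted to all models at once, so it is not an audit of order two in our sense.

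## References

[1] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 2010.

[2] Amano. Upper bound on the sign-rank of the Walsh–Hadamard matrix, 2026, as reported in [19, Section 7].

[3] R. Bindua, H. Hatami, H. Karimi, R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.

[4] R. Bommasani, K. Creel, A. Kumar, D. Jurafsky, P. Liang. Picking on the same person: Does algorithmic monoculture lead to outcome homogenization? *NeurIPS*, 2022.

[5] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015. arXiv:1408.5099.

[6] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[7] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.

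[8] P. Erdős. Graph theory and probability. *Canad. J. Math.*, 1959.

[9] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

[10] S. Goel et al. Great models think alike and this undermines AI oversight. *ICML*, 2025.

[11] O. Guédon, M. Rudelson. $L_p$-moments of random vectors via majorizing measures. *Adv. Math.*, 2007.

[12] N. Jo, N. Garg, M. Raghavan. The subjectivity of monoculture. arXiv:2602.24086, 2026.

[13] E. Kim, A. Garg, K. Peng, N. Garg. Correlated errors in large language models. *ICML*, 2025.

[14] J. Kleinberg, M. Raghavan. Algorithmic monoculture and social welfare. *PNAS*, 2021.

[15] A. Maydeu-Olivares, H. Joe. Limited- and full-information estimation and goodness-of-fit testing in $2^n$ contingency tables. *J. Amer. Statist. Assoc.*, 2005.

[16] A. Sherstov. Halfspace matrices. *Computational Complexity*, 2008.

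[17] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 1987.

[18] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 1990.

[19] H. Wunderlich. Inner product is hard for randomized PP protocols. arXiv:2612.35214, 2026.

## A Further Related Work

**Audits of limited order.** Testing an IRT model through low-order marginals is standard in psychometrics [15]. Work on systemic failure [4] looks beyond pairs by counting the items on which all models fail. Our question is how much latent dimension an audit of a given order can rule out.

**Sign-rank.** Forster's theorem [9] implies that $\mathbb R^K$ supports only $O(K^2)$ mutually orthogonal halfspaces; see also Sherstov [16]. This is the noiseless, second-moment precursor of Theorem 2. Tolerance to noise is not automatic, since the spectral bound fails for approximate sign-rank [3].

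Amano [2] shows that Forster's bound has the right order for Walsh–Hadamard matrices. We know that work only through [19], and we claim no novelty for Example 1. The quadratic exponents behind that example are those of Strassen's degeneration of matrix multiplication [17]. Lemma 3 replaces the quadratic by an arbitrary convex sequence.

Cover [7] showed that independent fair labels on $(2+\varepsilon)K$ points in $\mathbb R^K$ are rarely linearly separable. In contrast, the proof of Theorem 4 gives $t$-wise independent fair labels on $\tilde\Omega(K^{t/(t-1)})$ points that are *always* separable.

**Techniques.** The reweighting lemma below is from [5]. Controlling the $\ell_1$ ball of a subspace through a projection with small diagonal follows the use of Lewis weights in [6, 18]. The sample size $B^{t/2}$ for moments of order $t$ is known from [1, 11], and we prove the version we need directly. Theorem 4 uses the deletion method [8].

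## B Auxiliary Results and Proofs

### B.1 Auxiliary results

**Lemma 7 (Cohen et al. [5, Lemma 1]).** *For every $A\in\mathbb R^{q\times k}$ and $\tau>0$, there is a $\lambda\in[0,1]^q$ with at most $k/\tau$ entries different from 1 such that the orthogonal projection $\Pi$ onto the column space of $\operatorname{diag}(\lambda)A$ satisfies $\Pi_{jj}\le\tau$ for all $j$.*

**Lemma 8 (Moments of votes).** *There is a constant $C_*=C_*(b,t)$ such that, for all $q$, $w\in\mathcal W$, and $1\le s\le t$, the map $\pi\mapsto\mathbb E_{\pi^{\otimes q}}\langle w,Y\rangle^s$ is bounded by $C_*$ in absolute value and is $C_*$-Lipschitz in $\ell_1$.*

*Proof.* Let $\nu(\pi)\in[0,1]^b$ be the mean of $\pi$. The first cumulant of the vote is $\sum_r\nu_r(\pi)\sum_kw_{kr}$, which is bounded by $b$ and is $b$-Lipschitz.

For $s\ge2$, the $s$-th cumulant is a sum over families. The $k$-th summand is a homogeneous polynomial of degree $s$ in $w_k\in\mathbb R^b$, whose coefficients are fixed polynomials in $\pi$. Its size and Lipschitz constant are therefore $O_{b,t}(\|w_k\|_2^s)$, and $\sum_k\|w_k\|_2^s\le1$. Moments are fixed polynomials in the cumulants. ∎

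### B.2 Lower bounds

**Proof of Theorem 2.** We may assume $\beta>0$.

*Step 1: Shrink a few models.* Put $\eta=\beta/4$ and $\tau=(K+1)/(\eta q)$. Apply Lemma 7 to the matrix $A$ with rows $(\theta_j^\top,1)$. At most $\eta q$ of the weights $\lambda_j$ differ from 1. Since $\Pi$ is positive semidefinite, all its entries are at most $\tau$ in absolute value. Hence

$$\|x\|_\infty\le\tau\|x\|_1\qquad\text{whenever }\Pi x=x. \tag{1}$$

*Step 2: Correlate probabilities with logits.* Fix an item $(a,d)$ and define

$$\mu_j=p_j-\bar p,\qquad f_j=a^\top\theta_j+d-\sigma^{-1}(\bar p),\qquad x_j=\lambda_jf_j,\qquad \gamma=\frac{\|\mu\|_1}{2q}-\eta .$$

Then $\Pi x=x$. Also $\mu_j=\psi(f_j)$ for a strictly increasing function $\psi$ with $\psi(0)=0$.

Suppose $\gamma>0$. The entries of $\mu$ sum to zero, so their positive parts and their negative parts each sum to $\|\mu\|_1/2$. As $|\mu_j|\le1$, we get $\sum_j\lambda_j\mu_j^\pm\ge\gamma q$ for both signs. In particular $x\ne0$.

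For each sign, the sequences $\mu_j^\pm$ and $f_j^\pm$ are similarly ordered. Chebyshev's weighted sum inequality gives

$$\sum_j\lambda_j\mu_j^\pm f_j^\pm\ \ge\ \frac{\big(\sum_j\lambda_j\mu_j^\pm\big)\big(\sum_j\lambda_jf_j^\pm\big)}{\sum_j\lambda_j}\ \ge\ \gamma\sum_j\lambda_jf_j^\pm .$$

Adding the two inequalities yields $\langle\mu,x\rangle\ge\gamma\|x\|_1$. By Hölder's inequality and (1),

$$\gamma\|x\|_1\le\langle\Pi\mu,x\rangle\le\|\Pi\mu\|_t\,\|x\|_\infty^{1/t}\|x\|_1^{1-1/t}\le\tau^{1/t}\|\Pi\mu\|_t\|x\|_1 .$$

Thus $\|\Pi\mu\|_t^t\ge(\gamma^+)^t/\tau$. This also holds trivially when $\gamma\le0$.

*Step 3: Average over items.* Since $\mathbb E\gamma=\eta$, Jensen's inequality gives $\mathbb E\|\Pi\mu\|_t^t\ge\eta^t/\tau$. Let $L=\max_{\|u\|_2\le1}\mathbb E|\langle u,\mu\rangle|^t$. Row $j$ of $\Pi$ has norm $\Pi_{jj}^{1/2}$, and $\operatorname{tr}\Pi\le K+1$. Therefore

$$\mathbb E\|\Pi\mu\|_t^t\le L\sum_j\Pi_{jj}^{t/2}\le L(K+1)\tau^{t/2-1}.$$

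It follows that $L\ge\eta^{3t/2}q^{t/2}(K+1)^{-t/2-1}$.

Let $w$ be the projection of a maximizer $u$ onto $\mathbf 1^\perp$. Then $\langle u,\mu\rangle=\langle w,p\rangle=\mathbb E_Q[\langle w,Y\rangle\mid a,d]$. Conditional Jensen gives $\mathbb E_Q|\langle w,Y\rangle|^t\ge L$. ∎

**Proof of Theorem 1(a).** Suppose $Q\in\mathcal N_K$ has $D_t(P_q,Q)\le\rho-\varepsilon$. Let $Y^{(r)}\in\{0,1\}^q$ be the answers in tier $r$. Let $\mu^{(r)}$ be the null's vector of success probabilities in that tier, centered by its average.

Take a unit vector $u\perp\mathbf 1$. The product $\langle u,Y^{(1)}\rangle\langle u,Y^{(2)}\rangle$ has mean $\rho$ under $P_q$. By conditional independence, its mean under $Q$ is $\mathbb E\langle u,\mu^{(1)}\rangle\langle u,\mu^{(2)}\rangle$. The product equals $(V_+^2-V_-^2)/2$ for the votes $V_\pm=\langle u,Y^{(1)}\pm Y^{(2)}\rangle/\sqrt2$, so the two means differ by at most $D_2(P_q,Q)\le\rho-\varepsilon$. Summing over an orthonormal basis of $\mathbf 1^\perp$ gives

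$$\mathbb E\langle\mu^{(1)},\mu^{(2)}\rangle\ \ge\ (q-1)\varepsilon\ \ge\ q\varepsilon/2. \tag{2}$$

Since $\|\mu^{(2)}\|_\infty\le1$, the first tier has $\beta\ge\varepsilon/2$. The contrast that Theorem 2 supplies for this tier is a vote. By Lemma 8 and $\rho\le1/4$, its $t$-th moment under $Q$ is at most $C_*+1/4$. As $t$ is even,

$$(\varepsilon/8)^{3t/2}\,q^{t/2}(K+1)^{-t/2-1}\le C_*+1/4 .$$

Using $K+1\le2K$, we conclude that $K>c\,q^{t/(t+2)}$ for some $c=c(b,t,\varepsilon)>0$. ∎

**Proof of Proposition 6.** By (2), one of the first two tiers has $\mathbb E\|\mu\|_2^2\ge q\varepsilon/2$. For this tier, define $A$ and $f$ as in the proof of Theorem 2, and let $\Pi$ project onto the column space of $A$ itself. We have $|f_j|\le2R$, and the Lipschitz condition gives $\mu_jf_j\ge\mu_j^2$. Thus

$$\|\mu\|_2^2\le\langle\Pi\mu,f\rangle\le2R\sqrt q\,\|\Pi\mu\|_2,\qquad\text{so}\qquad \mathbb E\|\Pi\mu\|_2^2\ge\frac{\varepsilon^2q}{16R^2}.$$

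A contrast of norm at most one within a tier has second moment at most $1/4$ under $P_q$, and hence at most $1/2$ under $Q$. As in Step 3 above, $\mathbb E\langle u,\mu\rangle^2\le1/2$ for every unit vector $u$. Therefore $\mathbb E\|\Pi\mu\|_2^2\le(K+1)/2$. ∎

**Proof of Proposition 5.** It suffices to consider the answers $(x,x')$ of the first two tiers. Let $\bar Q(x)$ be the supremum over items of the conditional probability of $x$, and let $Q'$ be the marginal law of $x'$. Conditional independence gives $Q(x,x')\le\bar Q(x)Q'(x')$.

Realize the first tier as $x_k=\mathbf 1\{a^\top\theta_k+d\ge\zeta_k\}$, where the $\zeta_k$ are independent with distribution function $\sigma$. For fixed $\zeta$, these are $q$ halfspaces in the variable $(a,d)\in\mathbb R^{K+1}$. They produce at most $S=\sum_{i\le K+1}\binom qi=e^{o(q)}$ patterns. Now $\bar Q(x)$ is at most the probability that $x$ is one of these patterns, so $\sum_x\bar Q(x)\le S$.

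Let $\hat\pi$ be the empirical law of the pairs $(x_k,x_k')$, viewed as a $2\times2$ matrix. Its determinant is the empirical covariance. Since $\hat\pi$ maximizes the likelihood, $P_q(x,x')\le\hat\pi^{\otimes q}(x,x')$.

Fix $\delta>0$ and let $\mathcal E=\{|\det\hat\pi|\ge\delta\}$. On $\mathcal E$, the entrywise square root $\sqrt{\hat\pi}$ has rank two and Frobenius norm one. By compactness, its operator norm is at most some $\kappa=\kappa(\delta)<1$. Summing over the at most $(q+1)^4$ values of $\hat\pi$ that occur on $\mathcal E$,

$$\sum_{\mathcal E}\min(P_q,Q)\le\sum_{\mathcal E}\sqrt{P_qQ}\le\sum_{\hat\pi}\sqrt{\bar Q}^{\,\top}\big(\sqrt{\hat\pi}\big)^{\otimes q}\sqrt{Q'}\le(q+1)^4\kappa^q\sqrt S=o(1).$$

So $\mathrm{TV}(P_q,Q)\ge P_q(\mathcal E)-o(1)$, uniformly in $Q$. The law of large numbers gives $\liminf P_q(\mathcal E)\ge\Lambda\{|\operatorname{Cov}_\pi(Y_{11},Y_{12})|>\delta\}$. Let $\delta\to0$. ∎

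### B.3 Constructions

**Proof of Lemma 3.** Define the abilities by $\theta_{j\ell}=4^{2g(j)\ell}(2z_j(\ell)-1)$ for $\ell\in[K]$. Given a nondecreasing $c$, set

$$\phi(1)=0,\qquad\phi(\ell+1)=\phi(\ell)+2\,\#\{g':c(g')\le\ell\}+1,\qquad a_\ell=4^{-\phi(\ell)} .$$

For a model in group $g$, the $\ell$-th term of $a^\top\theta_j$ has magnitude $4^{e(\ell)}$, where $e(\ell)=2g\ell-\phi(\ell)$.

If $\ell<c(g)$, at most $g-1$ groups have $c(g')\le\ell$, so $e(\ell+1)-e(\ell)\ge1$. If $\ell\ge c(g)$, at least $g$ groups do, so $e(\ell+1)-e(\ell)\le-1$. The terms with $\ell\ne c(g)$ therefore have total magnitude at most $2/3$ of the term with $\ell=c(g)$. Hence $a^\top\theta_j$ has the sign of $2z_j(c(g))-1$.

Let $H$ be the law of $(sa,0)$ induced by the random map $c$, and let $s\to\infty$. ∎

**Proof of Theorem 1(b).** Let $[\pi]$ be a nearest point to $\pi$ in $\Delta_J$. By Lemma 8, we can fix $J=J(b,t,\varepsilon)$ so that $D_t(\pi^{\otimes q},[\pi]^{\otimes q})\le\varepsilon/2$ for all $\pi$ and $q$. For each $\pi\in\Delta_J$, fix a map $F_\pi:\mathbb Z_J\to\{0,1\}^b$ that sends the uniform law to $\pi$. Put

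$$\delta=\min\Big\{1,\ \frac{\varepsilon}{2(1+b)^tt^t}\Big\}.$$

*Step 1: Build the null.* Let $B=\lceil q^{2/(t+2)}\rceil$, $G=B^{t/2}$, and $n=C_1B^{t/2}$, where the integer $C_1$ is chosen in Step 2. Since $GB\ge q$, we can assign each family $k$ a group $g(k)\in[G]$, with at most $B$ families per group.

Fix *seeds* $S_{kh}\in\mathbb Z_J$ for $k\in[q]$ and $h\in[n]$. For $\pi\in\Delta_J$, let $Q_\pi$ be the law of

$$Y_k=F_\pi(S_{kh}+\xi_{g(k)}),\qquad k\in[q],$$

where $h\in[n]$ and $\xi_1,\dots,\xi_G\in\mathbb Z_J$ are independent and uniform. Let $Q=\int Q_{[\pi]}\,d\Lambda(\pi)$.

Order the cells $[G+n]\times\Delta_J\times\mathbb Z_J$ lexicographically. The map $c(g)=(g+h,\pi,\xi_g)$ is increasing, and $Y_k$ is a fixed function of $k$ and $c(g(k))$. Lemma 3 gives $Q\in\overline{\mathcal N}_K$ with

$$K=(1+C_1)B^{t/2}J|\Delta_J|=O\big(q^{t/(t+2)}\big).$$

By convexity of $D_t$, it remains to find seeds with $D_t(\pi^{\otimes q},Q_\pi)\le\varepsilon/2$ for every $\pi\in\Delta_J$.

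*Step 2: Make any few groups look correct.* For a set $I$ of at most $t$ groups, let $Z_I=(Y_k-\nu(\pi))_{k:\,g(k)\in I}$. This vector has at most $N=tbB$ coordinates. We claim that for large enough $C_1=C_1(b,t,\varepsilon)$ there are seeds such that

$$\Big|\big(\mathbb E_{Q_\pi}-\mathbb E_{\pi^{\otimes q}}\big)\prod_{i=1}^s\langle x_i,Z_I\rangle\Big|\le\delta\prod_{i=1}^s\|x_i\|_2 \tag{3}$$

for all $\pi\in\Delta_J$, all such $I$, all $2\le s\le t$, and all vectors $x_1,\dots,x_s$.

Choose the seeds independently and uniformly. Fix $\pi$, $I$, $s$, the values $(\xi_g)_{g\in I}$, and unit vectors $x_i$. As $h$ ranges over $[n]$, the resulting values $W_h$ of the product in (3) are independent copies of its value $W$ under $\pi^{\otimes q}$.

Let $T=\max_i|\langle x_i,Z_I\rangle|$ under $\pi^{\otimes q}$. Hoeffding's inequality, applied across families, gives $\Pr(T>u)\le2te^{-2u^2/b}$. So $\mathbb E[T^{2s}e^{T^2/b}]\le C_0$ for some $C_0=C_0(b,t)\ge b$. Also $T\le\sqrt N$, which gives $|W|\le T^s\le T^2N^{t/2-1}$. Using $e^z\le1+z+z^2e^{|z|}$, we obtain

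$$\mathbb Ee^{\alpha W}\le\exp(\alpha\,\mathbb EW+C_0\alpha^2)\qquad\text{for }|\alpha|\le N^{1-t/2}/b .$$

Chernoff's bound with $\alpha=\pm\delta N^{1-t/2}/(4C_0)$ now gives

$$\Pr\Big(\Big|\frac1n\sum_hW_h-\mathbb EW\Big|>\frac\delta2\Big)\le2\exp\Big(-\frac{n\delta^2N^{1-t/2}}{16C_0}\Big)=2e^{-c_0\delta^2C_1B},$$

where $c_0=c_0(b,t)>0$.

The unit sphere has a $1/(2t)$-net of size at most $(1+4t)^N$. The norm of an $s$-linear form is at most twice its largest absolute value on this net. The number of events to control is thus at most

$$t\,|\Delta_J|\,((G+1)J)^t(1+4t)^{tN}\le e^{C_2B},$$

with $C_2$ independent of $C_1$ and $q$. For large $C_1$, a union bound gives seeds for which none of these events occurs. Averaging over $(\xi_g)_{g\in I}$ proves (3).

*Step 3: Pass to all votes.* Fix $w\in\mathcal W$ and let $w^{(g)}$ be its restriction to group $g$. Write

$$\langle w,Y\rangle=v+\sum_gX_g,\qquad X_g=\langle w^{(g)},Z_{\{g\}}\rangle,$$

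where $v$ is a constant with $|v|\le b$.

Under $\pi^{\otimes q}$, the $X_g$ are independent and centered. Under $Q_\pi$, the same is true conditionally on $h$, because each $S_{kh}+\xi_{g(k)}$ is uniform. So in the expansion of $(\sum_gX_g)^s$, any term in which some group appears exactly once has mean zero under both laws.

For any other term $X_{g_1}\cdots X_{g_s}$, the two means differ by at most $\delta\prod_i\|w^{(g_i)}\|_2$, by (3). Sort these terms by the partition of $[s]$ that records which indices coincide. A partition with block sizes $s_1,s_2,\ldots\ge2$ contributes at most

$$\delta\prod_i\sum_g\|w^{(g)}\|_2^{s_i}\le\delta .$$

There are at most $t^t$ partitions. Restoring $v$ by the binomial theorem gives $D_t(\pi^{\otimes q},Q_\pi)\le(1+b)^tt^t\delta\le\varepsilon/2$. ∎

**Proof of Theorem 4.** Let $\mathbb F$ be the field with $J$ elements. For each $\pi$ in the support of $\Lambda$, fix a map $F_\pi:\mathbb F\to\{0,1\}^b$ that sends the uniform law to $\pi$. We will construct $t$-wise independent uniform variables $U_1,\dots,U_q\in\mathbb F$ and set $Y_k=F_\pi(U_k)$, with $\pi\sim\Lambda$ drawn independently. The law $Q$ of $Y$ then has the required marginals.

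Put $L=\log_2(4q)$ and $X=3tJLq^{1-1/t}$. The hypothesis reads $K\ge MJ^2LX$. If $X>q$, take the $U_k$ fully independent and give each family its own group. Lemma 3 applies with $c(k)=(k,\pi,U_k)$, using $qMJ\le K$ cells. From now on assume $X\le q$.

*Step 1: Place candidates on a tree.* Let $G=J^n$ be the least power of $J$ with $G\ge X$. Then $G<JX$ and $n+1\le L$. View the groups $g\in\{0,\dots,G-1\}$ as the leaves of a complete $J$-ary tree. The ancestor of $g$ at height $i\in\{0,\dots,n\}$ is $v_i(g)=(i,\lfloor g/J^i\rfloor)$.

Distribute $2q$ *candidates* among the leaves, with at most $B=\lceil2q/X\rceil\le3q/X$ per leaf. Note that $JBtL\le q^{1/t}$.

Attach a variable $\xi_v\in\mathbb F$ to each node $v$. Give candidate $k$, at leaf $g(k)$, the linear form

$$U_k=\sum_{i=0}^n\chi_{ki}\,\xi_{v_i(g(k))},$$

with independent uniform coefficients $\chi_{ki}\in\mathbb F$.

*Step 2: Remove short linear relations.* A *relation* consists of distinct candidates $k_1,\dots,k_s$ with $1\le s\le t$, together with nonzero scalars $\alpha_j$, such that $\sum_j\alpha_jU_{k_j}$ is the zero form. Let $T$ be the union of the paths from their leaves to the root. Each node of $T$ imposes one nontrivial linear equation on the $\chi_{ki}$, and different nodes involve disjoint sets of coefficients. So a given choice is a relation with probability $J^{-|T|}$.

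We sum $J^{-|T|}$ over tuples by adding one candidate at a time. The first contributes a factor of at most $BG\cdot J^{-(n+1)}\le B$. A later candidate adds $i\in\{0,\dots,n\}$ new nodes. Its ancestor at height $i$ must then be one of at most $t$ nodes already present at that height, so there are at most $tJ^iB$ such candidates. Each later candidate therefore contributes a factor of at most $\sum_{i=0}^ntJ^iB\cdot J^{-i}\le tBL$.

The expected number of relations is at most

$$\sum_{s=1}^tJ^sB(tBL)^{s-1}\le(JBtL)^t\le q .$$

Fix coefficients with at most $q$ relations, and delete one candidate from each relation. Take $q$ of the survivors as the families. Any $t$ of their forms are linearly independent. So when the $\xi_v$ are independent and uniform, the $U_k$ are $t$-wise independent and uniform.

*Step 3: Encode the tree monotonically.* Label the elements of $\mathbb F$ by the digits $0,\dots,J-1$. Using integer arithmetic, define

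$$\operatorname{pos}(g)=\sum_{i=0}^nJ^i\Big(J\lfloor g/J^i\rfloor+\xi_{v_i(g)}\Big).$$

Each summand is nondecreasing in $g$. It changes only when $\lfloor g/J^i\rfloor$ increases, and then the gain of at least $J$ inside the parentheses exceeds any loss in the digit. Each summand is also less than $JG$, so $0\le\operatorname{pos}(g)<(n+1)JG$.

Given $g$ and $\operatorname{pos}(g)$, subtract the known quantity $\sum_iJ^{i+1}\lfloor g/J^i\rfloor$. The base-$J$ digits of the result are $\xi_{v_0(g)},\dots,\xi_{v_n(g)}$. Thus $Y_k$ is a fixed function of $k$ and $c(g(k))$, where $c(g)=(\operatorname{pos}(g),\pi)$ is nondecreasing in lexicographic order. The number of cells is at most $M(n+1)JG\le MJ^2LX\le K$, so Lemma 3 gives $Q\in\overline{\mathcal N}_K$. ∎
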